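# Sign Vectors, Interpolation and Vapnik-Chervonenkis Dimension of Straight Line Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the bound of Montaña, Borges, Alonso and Crespo on the Vapnik-Chervonenkis (VC) dimension of straight line programs with arithmetic operations and sign tests. Earlier arguments rest on the theorems of Milnor or Warren on real algebraic sets. Here the programs that shatter a set are counted by the local maxima of one explicit polynomial, and the maxima are counted by interpolation. Neither Bézout's theorem nor any general position argument is needed.

**Key words:** straight line program, Vapnik-Chervonenkis dimension, sign vectors of polynomials

## 1 Introduction

These pages concern the capacity of *straight line programs* (slp's) as classifiers. Montaña, Borges, Alonso and Crespo ([1], Theorem 2) showed that slp's with $n$ inputs, at most $L$ non-scalar operations and any number of additions and subtractions have VC dimension at most

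$$2(n+1)(n+L)L\,(2L+\log_2L+9). \tag{1}$$

They use this bound for model selection in Genetic Programming. Their proof builds a universal slp and describes its output by a boolean formula. It then applies a theorem of Karpinski and Macintyre ([2]) and Milnor's bound on connected components ([3]).

The shortest alternative known to us applies the method of Goldberg and Jerrum ([4]; see [5] for a convenient formulation) to the same parameters. That method rests on Warren's theorem on sign patterns ([6]). On both routes the main difficulty lies in the quoted results. Their usual proofs reach general position through Sard's theorem and then count solutions through Bézout's theorem (see [7], Chapters 7 and 8, and compare the appendix of [8]).

We prove (1) without quoting any of these results. A crude count of sign vectors is enough, and such a count follows from two facts: the gradient vanishes at a local maximum, and every function on a finite set is a polynomial. On the side of the programs, one positive common denominator lets a single recursion handle products, quotients and sign tests.

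The ingredients have known origins. Taking the coefficients of the linear steps as parameters is classical in algebraic complexity and is the starting point of [1]. Listing the tests along all computation paths comes from [4]. Shifting polynomials by $\pm\delta$ to deal with zeros is standard (see [4], [9]). The closest antecedent of our counting step is the perturbation of a polynomial by a sum of high even powers, which turns its critical point equations into rules for lowering degrees. Hanzon and Jibetean ([10]) use it for global optimization, and similar deformations are basic in algorithms for real algebraic geometry ([11], [12]). Rónyai, Babai and Ganapathy ([13]) count zero patterns by a dimension argument in the same spirit. Our contribution is to reduce these devices to a complete elementary proof of (1).

## 2 Straight Line Programs: Basic Concepts and Conventions

We work with the model of [1]. Throughout, $n,L\ge1$ are integers and $\log$ means $\log_2$. The function $\operatorname{sign}(x)$ equals $1$ for $x\ge0$ and $0$ for $x<0$.

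**Definition 1.** An *slp* with terminals $t_1,\dots,t_n$ is a finite list of instructions. Each instruction applies one of $+,-,*,/,\operatorname{sign}$ to terminals or to results of earlier instructions. The operations $*,/,\operatorname{sign}$ are called *non-scalar*. We write $\Gamma_{n,L}$ for the set of slp's that have at most $L$ non-scalar instructions and whose last instruction is a sign. Such a program *accepts* $t\in\mathbb R^n$ if its last instruction returns $1$ on input $t$.

A division by zero may either stop the program and reject the input, or return $1$, as the protected division of [1] does. Fix either convention; the proof covers both. All terminals are treated as variables. Making some of them constant only restricts the set of inputs, which cannot raise the VC dimension.

## 3 Vapnik-Chervonenkis Dimension of Classes of slp's

**Definition 2.** A class $\mathcal C$ of subsets of $\mathbb R^n$ *shatters* a finite set $X$ if the intersections $C\cap X$, for $C\in\mathcal C$, exhaust the subsets of $X$. The supremum of the sizes of the shattered sets is denoted by $\operatorname{VCdim}(\mathcal C)$.

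### 3.1 Estimating the number of sign vectors

The *sign vector* of real polynomials $f_1,\dots,f_s$ at a point $w$ records, for each $j$, whether $f_j(w)$ is negative, zero or positive. The next statement is a weak form of Warren's bound.

**Theorem 1.** *Let $f_1,\dots,f_s\in\mathbb R[w_1,\dots,w_k]$ satisfy $\deg f_j\le d_j$, where the $d_j$ are nonnegative integers with sum $D$. Then these polynomials have at most $(4D+1)^k$ sign vectors on $\mathbb R^k$.*

*Proof.* Form a finite set $W\subset\mathbb R^k$ by choosing one point for each sign vector that occurs. Take $\delta>0$ smaller than all the nonzero numbers $|f_j(w)|$ with $w\in W$, and put

$$P=\prod_{j=1}^s\,(f_j^2-\delta^2)^2,\qquad G=P-\varepsilon\sum_{i=1}^k w_i^{4D+2}.$$

Since $P>0$ on $W$, we can fix $\varepsilon>0$ so small that $G>0$ on $W$. Since $\deg P\le4D$, the open set $U=\{G>0\}$ is bounded.

Distinct points of $W$ lie in distinct connected components of $U$. Indeed, for some $j$, the values of $f_j$ at the two points lie in different intervals among $(-\infty,-\delta)$, $(-\delta,\delta)$ and $(\delta,\infty)$. A connected set containing both points therefore contains a point where $f_j=\pm\delta$. At that point $P=0$, so $G\le0$.

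The polynomial $G$ is positive on each component of $U$ and zero on its boundary. Its maximum over the compact closure of the component is thus attained inside the component. This gives a set $Z$ of $|W|$ distinct points at which $\nabla G=0$, that is,

$$w_i^{4D+1}=\frac{1}{(4D+2)\,\varepsilon}\,\frac{\partial P}{\partial w_i}\quad\text{on } Z,\qquad 1\le i\le k. \tag{2}$$

The right side of (2) has degree less than $4D+1$. So any monomial with an exponent greater than $4D$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the total degree, every polynomial agrees on $Z$ with a linear combination of the $(4D+1)^k$ monomials whose exponents are all at most $4D$.

On the other hand, every real function on $Z$ is the restriction of a polynomial, because $\prod_{z'\in Z\setminus\{z\}}\|w-z'\|^2$ vanishes at all points of $Z$ except $z$. These monomials therefore span a space of dimension $|Z|$, and $|W|=|Z|\le(4D+1)^k$. ∎

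### 3.2 Estimating the VC dimension of slp's

We can now prove the main result. It implies (1), since it has $3$ in place of $9$.

**Theorem 2.** *Let $\mathcal C_{n,L}$ be the class of subsets of $\mathbb R^n$ accepted by the programs in $\Gamma_{n,L}$. Then*

$$\operatorname{VCdim}(\mathcal C_{n,L})\le 2(n+1)(n+L)L\,(2L+\log L+3). \tag{3}$$

*Proof.* By inserting unused instructions $\operatorname{sign}(t_1)$ at the start, we may assume that every program has exactly $L$ non-scalar instructions. Number them $0,\dots,L-1$. Write $v_1,\dots,v_n$ for the terminals and $v_{n+1},\dots,v_{n+L}$ for the results of these instructions. All other instructions are additions and subtractions. Hence $v_{n+i+1}$ is one of $a_i*b_i$, $\;a_i/b_i$ or $\operatorname{sign}(b_i)$, where

$$a_i=\sum_{j=1}^{n+i}\alpha_{ij}v_j,\qquad b_i=\sum_{j=1}^{n+i}\beta_{ij}v_j,$$

and the integers $\alpha_{ij},\beta_{ij}$ depend only on the program. For a sign instruction we take $\alpha_{ij}=0$.

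A program is thus described by its *type*, the word in $\{*,/,\operatorname{sign}\}^L$ listing its non-scalar operations, and by its *parameter* $w=(\alpha,\beta)\in\mathbb R^k$, where

$$k=2\sum_{i=0}^{L-1}(n+i)=L(2n+L-1).$$

**Claim.** *For each input $t\in\mathbb R^n$ there is a list of polynomials in $w$, consisting of $4^i$ polynomials of degree at most $3^i$ for each $0\le i<L$, with the following property. Whether a program accepts $t$ is determined by its type and by the sign vector of the list at its parameter.*

*Proof of the Claim.* We build a tree with levels $0,\dots,L-1$. A node at level $i$ carries a tuple $(q;p_1,\dots,p_{n+i})$ of polynomials in $w$, and we associate with it

$$A=\sum_{j=1}^{n+i}\alpha_{ij}p_j,\qquad B=\sum_{j=1}^{n+i}\beta_{ij}p_j.$$

The root carries the constants $(1;t_1,\dots,t_n)$. A node at level $i<L-1$ has the four children

$$(Rq;\,Rp_1,\dots,Rp_{n+i},\,Sq),\qquad (S,R)=(AB,q^2),\ (AB,B^2),\ (0,1),\ (1,1). \tag{4}$$

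The list consists of the polynomials $B$ of all the nodes.

Level $i$ has $4^i$ nodes, and their entries have degree at most $3^i-1$. This is clear at the root. If it holds at level $i$, then $A$ and $B$ have degree at most $3^i$, so the entries in (4) have degree at most $2\cdot3^i+3^i-1=3^{i+1}-1$. The list therefore has the stated degrees.

Now run a program on $t$, and evaluate all polynomials at its parameter. We follow the run down the tree so that, just before non-scalar instruction $i$, we are at a node of level $i$ with

$$q>0\qquad\text{and}\qquad v_j=p_j/q\quad(1\le j\le n+i). \tag{5}$$

This holds at the root. Given (5), we have $a_i=A/q$ and $b_i=B/q$. The instruction then returns:

- $AB/q^2$, if it is a product;
- $AB/B^2$, if it is a quotient and $B\ne0$;
- $0/1$ or $1/1$, if it is a sign, according as $B<0$ or $B\ge0$.

A quotient with $B=0$ either rejects at once or returns $1/1$, according to the convention.

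Thus any result has the form $S/R$ with $R>0$ for one of the pairs in (4). If $i<L-1$, we move to the corresponding child, which again satisfies (5). If $i=L-1$, the instruction is the final sign, and the program accepts exactly when $B\ge0$. Every decision along the way depends only on the type and on whether the current $B$ is negative, zero or positive. This proves the Claim.

Suppose that $\mathcal C_{n,L}$ shatters a set of $m\ge1$ points, and join the $m$ lists given by the Claim. The degree bounds add up to

$$D=m\sum_{i=0}^{L-1}12^i=\frac{m(12^L-1)}{11}.$$

The subset of these points accepted by a program is determined by its type and by one sign vector of the joint list. Theorem 1 gives

$$2^m\le3^L(4D+1)^k\le(8D+2)^k\le(16^Lm)^k.$$

Here we used $k\ge2L$, so that $3^L\le2^k$, and $8D+2\le10D\le16^Lm$. Taking logarithms and applying $\log x\le x$ to $x=m/(2k)$, we get $m\le k\,(4L+\log(2k))+m/2$. Hence

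$$m\le2k\,\bigl(4L+\log(2k)\bigr). \tag{6}$$

It remains to put (6) in the form (3). Let $K=(n+1)(n+L)L$. Then:

- $2k\le K$, because $K-2k=L(n-1)(n+L-2)\ge0$;
- $\log(2k)\le2+2\log L+\log n$, because $k\le2nL^2$;
- $k\log n\le2K$, because $k\le2(n+L)L$ and $\log n\le n$.

Substituting in (6),

$$m\le K(4L+2\log L+2)+4K=2K(2L+\log L+3).\qquad ∎$$

## 4 Conclusions

We have proved the bound of [1] for all $n,L\ge1$, with divisions, sign tests and unlimited additions and subtractions, using only elementary calculus and linear algebra. The simplification comes from equation (2). It bounds the number of critical points whether or not they are degenerate, so regular values, transversality and intersection theory never enter.

Inequality (6) gives the estimate $O\bigl(L(n+L)(L+\log n)\bigr)$, which is smaller than (1) for large $n$. We do not claim this order of growth as new: with Warren's theorem, the method of [4], [5] gives $O\bigl(L^2(n+L)\bigr)$. The extra term $\log n$ is the cost of the crude count in Theorem 1, and the factor $n+1$ in (1) absorbs it.
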